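\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[margin=2.5cm]{geometry}

\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{property}{Structural Property}

\title{A Simple Proof of Constant Factor Approximation\\ for Balanced Cut in the PIE Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the PIE model of Makarychev, Makarychev and Vijayaraghavan, an arbitrary graph with no edges
between two halves $L$ and $R$ is overlaid with a random set of edges $E_R$. The only assumption on
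$E_R$ is that its distribution is invariant under permutations of $L$ and of $R$. They proved that
a balanced cut of cost $O(|E_R|+n\log^3 n)$ can be found in polynomial time with high probability.

We give a short proof of this theorem, using a new deterministic algorithm. A single semidefinite
program yields either a subspace of dimension $O(\log n)$ that is correlated with the planted cut,
or an embedding that is spread over many directions. In the first case we search the subspace. In
the second, one round of edge removal leaves a graph on which the Leighton--Rao algorithm is good
enough. The only probabilistic step is one application of a matrix Bernstein inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}

Graph partitioning is hard in the worst case, yet it is often easy in practice. Planted models try
to explain this by mixing adversarial and random choices, and the explanation is more convincing
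when less randomness is assumed. The planted model with permutation-invariant random edges (PIE) of
Makarychev, Makarychev and Vijayaraghavan~\cite{PIE} assumes very little: the clusters are
arbitrary graphs, and the noise is an arbitrary graph whose vertices have been shuffled. They showed
that in this model Balanced Cut has a constant factor approximation with respect to the amount of
noise. The best factor known in the worst case is $O(\sqrt{\log n})$~\cite{ARV}. Their proof is long
and delicate, and the purpose of this paper is to give a simple one.

We first recall the problem and the model. Graphs are simple and undirected.

\begin{definition}
A cut $(S,T)$ of an $n$-vertex graph is $b$-balanced if $\min\{|S|,|T|\}\ge bn$. Its cost is the
number of edges between $S$ and $T$.
\end{definition}

\begin{definition}[PIE model~\cite{PIE}]
Let $V=L\cup R$, where $|V|=n$ and $|L|=|R|=n/2$. Fix a graph $G=(V,E_G)$ that has no edge between
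$L$ and $R$. Fix a distribution $\calD$ on edge sets that is preserved by every permutation of $V$
mapping $L$ to $L$. An instance of the model is the graph $F=(V,E_G\cup E_R)$, where $E_R$ is drawn
from $\calD$.
\end{definition}

We prove the main theorem of~\cite{PIE} in full.

\begin{theorem}[{\cite[Theorem~1.4]{PIE}}]\label{thm:main}
A deterministic polynomial-time algorithm, whose only input is $F$, returns a $\Theta(1)$-balanced
cut of $F$ with the following guarantee. For all $L$, $R$, $G$ and $\calD$, with probability
$1-o(1)$ the cut has cost $O(|E_R|+n\log^3 n)$.
\end{theorem}

If $|E_R|\ge n\log^3 n$ and a constant fraction of $E_R$ crosses $(L,R)$, this cost is within a
constant factor of the cost of the planted cut.

\subsection{Comparison with Earlier Work}

The PIE model extends the random planted model~\cite{BCLS,DF}. It follows the semi-random models of
Feige and Kilian~\cite{FK} and of Makarychev, Makarychev and Vijayaraghavan~\cite{MMV}, in which
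the random edges are independent. Cohen-Addad, d'Orsi and Mousavifar~\cite{CDM} gave a near-linear
time algorithm for the model of~\cite{MMV} and left its extension to the PIE model open. We know of
no proof of Theorem~\ref{thm:main} other than the original one. Table~\ref{table:compare} compares
that proof with ours.

\begin{table}[ht]
\centering
\begin{tabular}{|p{3.1cm}|p{6.1cm}|p{5.6cm}|}
\hline
 & \textbf{proof in~\cite{PIE}} & \textbf{this proof}\\
\hline
rounds of SDP solving and edge removal & $\Theta(\log\log n)$, linked by vertex budgets and the
Damage Control procedure & one, together with a search of a subspace\\
\hline
properties required of the input & four & one\\
\hline
use of randomness & encoding of the permutation (degree classes, sampling, dimension reduction,
Kolmogorov complexity), and separate tail bounds & one application of matrix Bernstein\\
\hline
final step & Arora--Rao--Vazirani & Leighton--Rao\\
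\hline
cost of the cut & $O(|E_R|+n\log^3 n)$ & $O(|E_R|+n\log^3 n)$\\
\hline
\end{tabular}
\caption{The two proofs of Theorem~\ref{thm:main}.}
\label{table:compare}
\end{table}

\subsection{Model with Two Adversaries}\label{sec:two}

As in~\cite{PIE}, it is convenient to fix the noise graph and randomize only its placement. Let
$H=(V_H,E_H)$ be any graph on a disjoint copy $V_H=L_H\cup R_H$ of $V$. Let $\pi:V_H\to V$ be
uniformly distributed among the bijections with $\pi(L_H)=L$. Write
$G\boxplus_\pi H=(V,E_G\cup\pi(E_H))$.

\begin{theorem}[cf.\ {\cite[Theorem~1.5]{PIE}}]\label{thm:two}
A deterministic polynomial-time algorithm, whose only input is $F=G\boxplus_\pi H$, returns a
$\frac1{6400}$-balanced cut of $F$. For every $G$ with no edge between $L$ and $R$ and every $H$,
the cut has cost $O(|E_H|+n\log^3 n)$ with probability $1-O(n^{-3})$ over $\pi$.
\end{theorem}

To deduce Theorem~\ref{thm:main}, apply an independent uniformly random permutation that preserves
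$L$ and $R$ to the set $E_R$. This changes neither its distribution nor its size. Now condition on
the set before the permutation, and apply Theorem~\ref{thm:two} with $H$ a copy of that set.

\subsection{Techniques}

Let $d\ge\log^3 n$ bound the average degree of $H$. We want a balanced cut of cost $O(dn)$.
Consider the embeddings of $V$ in the unit sphere whose SDP cost is $O(dn)$. The planted cut is one
of them. We choose the embedding that puts the least mass on its top $k\approx\log n$ principal
directions.

If this mass is still a constant fraction of the total, then the dual solution exhibits a subspace
of dimension $O(k)$ on which the planted cut has a large projection. A net of this subspace has
polynomial size. One of its points is correlated with the planted cut, and a minimum cut
computation turns that point into a balanced cut of cost $O(dn)$.

Otherwise the embedding is well spread. We remove the long edges, cut off the vertices that lie
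near the top directions, and isolate the vertices that have lost too many edges. This costs
$O(dn)$. Suppose that a surviving vertex $v$ keeps $s_v$ edges of $G$ and $t_v$ edges of $\pi(H)$.
Moving the vertices with $t_v>s_v$ from $L$ and $R$ to a third part gives a balanced partition of
cost at most $\sum_v\min\{s_v,t_v\}$. If both $s_v$ and $t_v$ are large, then many $G$-neighbors
of $v$ lie close to many $H$-neighbors of $v$. But $\pi$ matches the neighborhoods of $G$ with
those of $H$ at random, and in a well spread embedding two typical neighborhoods are far apart. This
gives $\sum_v\min\{s_v,t_v\}=O(dn/\log n)$, so an $O(\log n)$-approximation finishes the job.

The embedding depends on $\pi$, and this is the main obstacle in~\cite{PIE}. We measure closeness by
a positive semidefinite kernel. One eigenvalue bound then covers all embeddings at once.

\paragraph{Technical Comparison}
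We use no lemma of~\cite{PIE}, but we owe it several ideas. The plan of removing long edges and
heavy vertices until a worst-case algorithm can be afforded comes from~\cite{MMV,PIE}; see
also~\cite{KMM}. The partition into three main parts appears in~\cite{PIE}, with a different rule.
So does the insight that the neighbors in $G$ and the neighbors in $H$ cannot both predict where a
vertex lies. Our edge term in~\eqref{eq:Sigma} takes the place of the budgets of~\cite{PIE}, and
isolating weak vertices takes the place of Damage Control.

Subspace enumeration is due to Kolla and Tulsiani (see~\cite{Kolla}) and to Arora, Barak and
Steurer~\cite{ABS}. The minimum cut step is a version of the cut improvement procedure of Andersen
and Lang~\cite{AL}. Guruswami and Sinop~\cite[Section~4]{GS} describe the combination of the two
for eigenspaces of the Laplacian, and credit it to a reviewer. They also analyze SDP vectors by
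projecting out their top principal directions. Our contribution is the SDP that separates the two
cases, the bound by $\sum_v\min\{s_v,t_v\}$, and the spectral estimate of this sum.

\section{Preliminaries}\label{sec:prelim}

We use the setting of Section~\ref{sec:two} and assume that $n$ is large. Logarithms are natural.
Put
\[
d=\big\lceil\max\{2|E_H|/n,\ \log^3 n\}\big\rceil,\qquad k=\lceil\log n\rceil .
\]
For $v\in V$ and $y\in V_H$, let $N_G(v)$ and $N_H(y)$ be their neighborhoods in $G$ and $H$, and
let $g_v=|N_G(v)|$ and $h_y=|N_H(y)|$. Thus $\sum_y h_y\le dn$. We write $\deg(v)$ for the degree
in $F$, and $\partial S$ for the set of edges of $F$ with exactly one endpoint in $S$. An edge of
$F$ may belong to both $E_G$ and $\pi(E_H)$. Let $\chi\in\{\pm1\}^V$ equal $1$ on $L$ and $-1$ on
$R$. Then $\chi\perp\one$ and $|\partial L|\le|E_H|\le dn/2$. For a vector $w$, put
$w(S)=\sum_{v\in S}w_v$. For symmetric matrices, $\ip{M}{M'}=\tr(MM')$, $\|M\|$ is the operator
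norm, and $\preceq$ is the positive semidefinite order.

\paragraph{The SDP}
Let $\calX$ be the set of Gram matrices of unit vectors $(\varphi_v)_{v\in V}$ that satisfy
\begin{align}
\sum_{uv\in E_F}\|\varphi_u-\varphi_v\|^2&\le 2dn,\label{eq:cost}\\
\|\varphi_u-\varphi_v\|^2+\|\varphi_v-\varphi_{u'}\|^2&\ge\|\varphi_u-\varphi_{u'}\|^2
\qquad\text{for all }u,v,u'\in V.\label{eq:triangle}
\end{align}
Since $4|\partial L|\le 2dn$, we have $\chi\chi^\top\in\calX$. Let $\calP$ be the set of symmetric
matrices $P$ with $0\preceq P\preceq I$ and $\tr P\le k$. Both sets are convex and compact, so by
the minimax theorem
\[
\min_{X\in\calX}\max_{P\in\calP}\ip PX=\max_{P\in\calP}\min_{X\in\calX}\ip PX .
\]
In polynomial time we find $X\in\calX$ and $P\in\calP$ that are optimal, up to an additive $1/2$,
for the left and right sides respectively. (Appendix~\ref{app} has the routine computational
details.) They satisfy
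\begin{equation}\label{eq:saddle}
\ip QX\le\chi^\top P\chi+1\qquad\text{for every }Q\in\calP .
\end{equation}
From now on $\varphi_v$ denotes column $v$ of $X^{1/2}$. These vectors have Gram matrix $X$, and
also $\sum_v\varphi_v\varphi_v^\top=X$.

\paragraph{Two standard tools}
We use the following general results.

\begin{theorem}[Leighton and Rao~\cite{LR}]\label{thm:LR}
There is a deterministic polynomial-time algorithm that finds, in any $n$-vertex graph, a
$\frac14$-balanced cut whose cost is at most $O(\log n)$ times the least cost of a
$\frac13$-balanced cut.
\end{theorem}

\begin{theorem}[Matrix Bernstein inequality for permutations {\cite[Corollary~10.3]{MJCFT}}]
\label{thm:Bernstein}
There is an absolute constant $c>0$ with the following property. Let $(M_{ij})_{i,j=1}^m$ be
symmetric $p\times p$ matrices such that $\sum_{i,j}M_{ij}=0$, $\|M_{ij}\|\le\rho$ for all $i,j$,
and $\frac1m\big\|\sum_{i,j}M_{ij}^2\big\|\le\sigma^2$. If $\pi$ is a uniformly random permutation
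of $\{1,\dots,m\}$, then for every $\tau>0$,
\[
\Pr\Big(\lambda_{\max}\Big(\sum_j M_{\pi(j)j}\Big)\ge\tau\Big)
\le p\exp\Big(-\frac{c\,\tau^2}{\sigma^2+\rho\tau}\Big).
\]
\end{theorem}

\section{Algorithm}\label{sec:algo}

The algorithm builds a list of cuts. Since it does not know $d$, it runs the four steps below for
each of the values $d=1,\dots,n$. It returns the $\frac1{6400}$-balanced cut on the list that is
cheapest in $F$. In the analysis we consider only the run with the correct value of $d$.

\medskip\hrule\medskip
\noindent\textbf{Main Algorithm} (for one value of $d$)
\begin{enumerate}
\item \textbf{SDP.} Compute $X$, $P$ and the vectors $\varphi_v$ as in Section~\ref{sec:prelim}.

\item \textbf{Subspace Enumeration.} Let $e_1,\dots,e_r$ be an orthonormal basis for the span of
the eigenvectors of $P$ with eigenvalue at least $1/100$. For each nonzero $a\in\mathbb Z^r$ with
$\|a\|_1\le 2r$, let $w$ be the projection of the unit vector $\sum_i a_ie_i/\|a\|_2$ onto
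$\one^\perp$. Find a set $S\subseteq V$ that minimizes
\begin{equation}\label{eq:flow}
|\partial S|-40\,d\sqrt n\;w(S),
\end{equation}
and add $(S,V\setminus S)$ to the list.

\item \textbf{Edge Removal.} Let $Q$ be the orthogonal projection onto the span of the top $k$
eigenvectors of
\begin{equation}\label{eq:Sigma}
\Sigma=d\sum_{v\in V}\varphi_v\varphi_v^\top
+\sum_{uv\in E_F}(\varphi_u-\varphi_v)(\varphi_u-\varphi_v)^\top .
\end{equation}
Call a vertex $u$ \emph{heavy} if $\|Q\varphi_u\|\ge1/2$. Call an edge $uv$ \emph{long} if
$\|\varphi_u-\varphi_v\|^2>1/16$.
\begin{enumerate}
\item Among the sets $B_\theta=\{v:\|\varphi_u-\varphi_v\|^2\le\theta\text{ for some heavy }u\}$
with $\theta\in[0,1/16]$, let $B$ be one that minimizes $|\partial B_\theta|$.
\item Let $E_0$ consist of $\partial B$ and all long edges. Let $\ell_v$ be the number of edges of
$E_0$ at $v$. Call $v$ \emph{weak} if $\deg(v)<2\ell_v+4d$.
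\item Obtain $F'$ from $F$ by removing $E_0$ and all edges at weak vertices.
\end{enumerate}

\item \textbf{Final Partitioning.} Apply Theorem~\ref{thm:LR} to $F'$, and add the resulting cut to
the list.
\end{enumerate}
\hrule\medskip

Minimizing~\eqref{eq:flow} is a minimum cut problem (Appendix~\ref{app}). Since $\tr P\le k$, we
have $r\le100k$, so there are at most $2^r\binom{3r}{r}\le16^r=n^{O(1)}$ vectors $a$. Hence the
algorithm runs in polynomial time. The exponent is large, as we have not optimized constants. For
fixed $\varepsilon\in(0,1)$, the same proof with $k=\lceil\varepsilon\log n\rceil$ uses
$n^{O(\varepsilon)}$ vectors and loses a factor $O(1/\varepsilon)$ in the cost.

\subsection{Analysis}\label{sec:analysis}

Step 2 succeeds when $\chi^\top P\chi$ is large, and Steps 3 and 4 succeed when it is small. We
state the four ingredients here and prove them below. The Structural Property is a condition on
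$\pi$, defined in Section~\ref{sec:property}.

\begin{lemma}\label{lem:enum}
If $\chi^\top P\chi\ge n/50$, then Step 2 finds a $\frac1{6400}$-balanced cut of cost at most
$40dn$.
\end{lemma}

\begin{lemma}\label{lem:removal}
Step 3 removes $O(dn)$ edges. If $\chi^\top P\chi<n/50$, then $|B|\le n/2$.
\end{lemma}

\begin{theorem}\label{thm:remaining}
If $\pi$ has the Structural Property and $|B|\le n/2$, then $F'$ has a $\frac13$-balanced cut of
cost $O(dn/\log n)$.
\end{theorem}

\begin{theorem}[Structural Theorem]\label{thm:structural}
The bijection $\pi$ has the Structural Property with probability at least $1-4n^{-3}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The list always contains a $\frac14$-balanced cut, from Step 4. If $\chi^\top P\chi\ge n/50$, we are
done by Lemma~\ref{lem:enum}. Otherwise $|B|\le n/2$ by Lemma~\ref{lem:removal}. If $\pi$ has the
Structural Property, then by Theorems~\ref{thm:remaining} and~\ref{thm:LR} the cut found in Step 4
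has cost $O(dn)$ in $F'$. By Lemma~\ref{lem:removal}, it also has cost $O(dn)$ in $F$. Since
$dn=O(|E_H|+n\log^3n)$, Theorem~\ref{thm:structural} completes the proof.
\end{proof}

\subsection{Structural Property --- Definition}\label{sec:property}

Let $K$ be a symmetric matrix indexed by $V\cup V_H$. We think of its entries as similarities. For
$v\in V$ and $y\in V_H$, we measure the similarity of their neighborhoods by
\[
T_K(v,y)=\frac1{g_v+h_y+d}\sum_{u\in N_G(v)}\ \sum_{z\in N_H(y)}K(u,z).
\]
The property says that the pairs matched by $\pi$ are not much more similar than average pairs. In
it, $C$ is an absolute constant, fixed in Section~\ref{sec:structural}.

\begin{property}
For every positive semidefinite $K$ with entries in $[0,1]$,
\[
\sum_{y\in V_H}T_K(\pi(y),y)\ \le\ \frac2n\sum_{v\in V}\sum_{y\in V_H}T_K(v,y)+\frac{C\,dn}{\log n}.
\]
\end{property}

Since the inequality holds for all such $K$ simultaneously, we may apply it to a matrix that
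depends on $\pi$.

\subsection{Subspace Enumeration}

\begin{proof}[Proof of Lemma~\ref{lem:enum}]
Let $b\in\mathbb R^r$ have coordinates $b_i=\ip{\chi}{e_i}$. Since
$P\preceq\sum_ie_ie_i^\top+I/100$, we have $n/50\le\|b\|_2^2+n/100$. So $\|b\|_2\ge\sqrt n/10$.

Scale $b$ to length $\sqrt r$ and round each coordinate to the nearest integer. Call the result
$a$. Rounding moves the vector by at most $\sqrt r/2$. Hence $a\ne0$, the angle between $a$ and $b$
is at most $30^\circ$, and $\|a\|_1\le\sqrt r\,\|a\|_2\le2r$. So Step 2 considers $a$. As
$\chi\perp\one$, the corresponding vector $w$ satisfies
\[
\ip w\chi=\ip ab/\|a\|_2\ge\|b\|_2/2\ge\sqrt n/20 .
\]
Since $w(V)=0$, we get $w(L)=\ip w\chi/2\ge\sqrt n/40$. Thus the value of~\eqref{eq:flow} at $L$ is
at most $dn/2-dn=-dn/2$.

Let $S$ be the minimizer, and let $m=\min\{|S|,n-|S|\}$. We have $\|w\|_2\le1$ and
$w(S)=-w(V\setminus S)$, so $w(S)\le\sqrt m$ by the Cauchy--Schwarz inequality. Therefore
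\[
|\partial S|+dn/2\le40\,d\sqrt n\;w(S)\le40\,d\sqrt{nm}.
\]
This gives both $|\partial S|\le40dn$ and $m\ge n/6400$.
\end{proof}

\subsection{Edge Removal}

\begin{proof}[Proof of Lemma~\ref{lem:removal}]
By~\eqref{eq:cost}, there are at most $32dn$ long edges. If $\theta$ is uniform in $[0,1/16]$, then
by~\eqref{eq:triangle} an edge $uv$ lies in $\partial B_\theta$ with probability at most
$16\|\varphi_u-\varphi_v\|^2$. So $|\partial B|\le32dn$ and $|E_0|\le64dn$. The degrees of the weak
vertices add up to at most $\sum_v(2\ell_v+4d)=4|E_0|+4dn$. This proves the first statement.

For each $v\in B$, the vector $\varphi_v$ is within Euclidean distance $1/4$ of the vector of a
heavy vertex, so $\|Q\varphi_v\|\ge1/4$. Since $Q\in\calP$, inequality~\eqref{eq:saddle} gives
\[
\frac{|B|}{16}\le\sum_v\|Q\varphi_v\|^2=\ip QX\le\frac n{50}+1\le\frac n{32}.\qedhere
\]
\end{proof}

\section{Bounding the Cost of the Remaining Cut}\label{sec:remaining}

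In this section we prove Theorem~\ref{thm:remaining}. Let $A$ be the set of vertices that are
neither weak nor in $B$. For $v\in A$, let $s_v$ be the number of edges of $E_G\setminus E_0$ at
$v$, and let $t_v$ be the number of edges of $\pi(E_H)\setminus E_0$ at $v$. Since $v$ is not weak,
$\deg(v)\ge4d$ and $s_v+t_v\ge\deg(v)-\ell_v\ge\deg(v)/2+2d$. Hence
\begin{equation}\label{eq:max}
\max\{s_v,t_v\}\ \ge\ \deg(v)/4+d\ \ge\ 2d\qquad\text{for all }v\in A .
\end{equation}

\subsection{Partitioning into Balanced Sets}

\begin{lemma}\label{lem:partition}
If $|B|\le n/2$, then $F'$ has a $\frac13$-balanced cut of cost at most
$\sum_{v\in A}\min\{s_v,t_v\}$.
\end{lemma}

\begin{proof}
Let $Z=\{v\in A:t_v>s_v\}$. Each $v\in Z$ has $t_v\ge2d$ by~\eqref{eq:max}, and
$\sum_{v\in A}t_v\le dn$. So $|Z|\le n/2$. Partition $V$ into the sets
\[
Z,\qquad(A\setminus Z)\cap L,\qquad(A\setminus Z)\cap R,\qquad B,
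\]
and one singleton for each weak vertex outside $B$. Every part has at most $n/2$ vertices.

Consider an edge of $F'$ between two different parts. It is not in $\partial B$ and has no weak
endpoint, so both of its endpoints are in $A$. If it belongs to $E_G$, it does not join $L$ to $R$.
Then it has an endpoint $v\in Z$, and it is counted by $s_v=\min\{s_v,t_v\}$. Otherwise it belongs
to $\pi(E_H)$. It has an endpoint $v\in A\setminus Z$, and it is counted by
$t_v=\min\{s_v,t_v\}$. So at most $\sum_{v\in A}\min\{s_v,t_v\}$ edges join different parts.

If some part has at least $n/3$ vertices, take it as one side of the cut. Otherwise, merge parts
until their union first has at least $n/3$ vertices. It then has at most $2n/3$, and we take it as
one side.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:remaining}}

Put $\psi_u=(I-Q)\varphi_u$ for $u\in V$, and $\psi_z=\psi_{\pi(z)}$ for $z\in V_H$. Define
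\[
K(i,j)=\ip{\psi_i}{\psi_j}^2\qquad(i,j\in V\cup V_H).
\]
The entries of $K$ lie in $[0,1]$. It is the Gram matrix of the vectors $\psi_i\otimes\psi_i$, so
it is positive semidefinite. We estimate the two sums in the Structural Property.

\begin{claim}\label{cl:lower}
If $v=\pi(y)\in A$, then $T_K(v,y)\ge\min\{s_v,t_v\}/32$.
\end{claim}

\begin{proof}
Let $vu\in E_G\setminus E_0$ and $vu'\in\pi(E_H)\setminus E_0$. Neither edge is long, so
$\|\varphi_u-\varphi_{u'}\|\le1/2$ and $\ip{\varphi_u}{\varphi_{u'}}\ge7/8$. Neither edge is in
$\partial B$, so $u$ and $u'$ lie outside $B$ and are not heavy. Hence
\[
\ip{\psi_u}{\psi_{u'}}=\ip{\varphi_u}{\varphi_{u'}}-\ip{Q\varphi_u}{Q\varphi_{u'}}
\ge\frac78-\frac14>\frac12 .
\]
So at least $s_vt_v$ of the terms $K(u,z)$ in the definition of $T_K(v,y)$ exceed $1/4$, and the
others are nonnegative. By~\eqref{eq:max}, $g_v+h_y+d\le2\deg(v)+d\le8\max\{s_v,t_v\}$. Therefore
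$T_K(v,y)\ge s_vt_v/(32\max\{s_v,t_v\})$.
\end{proof}

\begin{claim}\label{cl:upper}
$\sum_{v\in V}\sum_{y\in V_H}T_K(v,y)\le12\,dn^2/k$.
\end{claim}

\begin{proof}
Fix $z\in V_H$. By~\eqref{eq:cost}, $\tr\Sigma\le3dn$. The vector $\psi_z$ has norm at most $1$ and
is orthogonal to the top $k$ eigenvectors of $\Sigma\succeq 0$. So
$\psi_z^\top\Sigma\,\psi_z\le3dn/k$. Since $Q\psi_z=0$, for all $u,v\in V$ we have
\[
K(u,z)=\ip{\varphi_u}{\psi_z}^2\le2\ip{\varphi_v}{\psi_z}^2+2\ip{\varphi_u-\varphi_v}{\psi_z}^2 .
\]
It follows that
\[
\sum_{v\in V}\sum_{u\in N_G(v)}\frac{K(u,z)}{g_v+d}
\le2\sum_{v\in V}\ip{\varphi_v}{\psi_z}^2+\frac4d\sum_{uv\in E_G}\ip{\varphi_u-\varphi_v}{\psi_z}^2
\le\frac4d\,\psi_z^\top\Sigma\,\psi_z\le\frac{12n}k .
\]
Now drop $h_y$ from the denominator of $T_K(v,y)$. Each $z$ lies in $N_H(y)$ for exactly $h_z$
vertices $y$, so $\sum_{v,y}T_K(v,y)\le\sum_zh_z\cdot12n/k\le12\,dn^2/k$.
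\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:remaining}]
By Claim~\ref{cl:lower}, the Structural Property and Claim~\ref{cl:upper},
\[
\frac1{32}\sum_{v\in A}\min\{s_v,t_v\}\le\sum_{y\in V_H}T_K(\pi(y),y)
\le\frac{24\,dn}k+\frac{C\,dn}{\log n}=O\Big(\frac{dn}{\log n}\Big).
\]
Lemma~\ref{lem:partition} now gives the required cut.
\end{proof}

\section{Structural Property --- Proof}\label{sec:structural}

\begin{proof}[Proof of Theorem~\ref{thm:structural}]
All matrices in this proof are indexed by the $2n$ elements of $V\cup V_H$. Write $\Delta(M)$ for
the diagonal matrix of the row sums of $M$. If $M$ is symmetric with nonnegative entries, then
$M\preceq\Delta(M)$, because $\Delta(M)-M$ is the Laplacian of a weighted graph.

For $v\in V$ and $y\in V_H$, let $W_{vy}$ be the adjacency matrix of the complete bipartite graph
between $N_G(v)$ and $N_H(y)$, divided by $g_v+h_y+d$. Then $\ip K{W_{vy}}=2T_K(v,y)$. The row sums
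of $W_{vy}$ are at most $1$, so $W_{vy}^2\one\le W_{vy}\one$ coordinatewise. Hence
\begin{equation}\label{eq:square}
W_{vy}^2\preceq\Delta(W_{vy}^2)\preceq\Delta(W_{vy})\preceq I .
\end{equation}
Define
\[
W=\sum_{y\in V_H}W_{\pi(y)y},\qquad
\overline W=\mathbb E\,W=\frac2n\sum_{(v,y)\in(L\times L_H)\cup(R\times R_H)}W_{vy},\qquad
D=dI+\Delta(\overline W).
\]
The matrices $W_{vy}$, $\overline W$ and $D$ do not depend on $\pi$. The entries of $W_{vy}$ add up
to at most $2h_y$, so $\tr D\le2dn+2\sum_yh_y\le4dn$.

Let $M_{vy}=D^{-1/2}W_{vy}D^{-1/2}$. From $D^{-1}\preceq I/d$ and~\eqref{eq:square} we get
\[
\|M_{vy}\|\le\frac1d,\qquad
M_{vy}^2\preceq\frac1d\,D^{-1/2}\Delta(W_{vy})D^{-1/2}.
\]
Summing over $L\times L_H$ gives
\[
\frac2n\sum_{(v,y)\in L\times L_H}M_{vy}^2
\preceq\frac1d\,D^{-1/2}\Delta(\overline W)D^{-1/2}\preceq\frac1d\,I .
\]
Let $\overline M$ be the average of $M_{vy}$ over $L\times L_H$. The matrices $M_{vy}-\overline M$,
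for $(v,y)\in L\times L_H$, add up to zero and have norm at most $2/d$. Also
$\sum(M_{vy}-\overline M)^2=\sum M_{vy}^2-(n/2)^2\,\overline M^2\preceq\sum M_{vy}^2$. The
restriction of $\pi$ to $L_H$ is a uniformly random bijection onto $L$. So
Theorem~\ref{thm:Bernstein} applies with $m=n/2$, $p=2n$, $\rho=2/d$ and $\sigma^2=1/d$.

Take $\tau=\sqrt{12/c}\,/\log n$, which is at most $1$ for large $n$. Since $d\ge\log^3n$, the
inequality
\[
\sum_{y\in L_H}\big(M_{\pi(y)y}-\overline M\big)\preceq\tau I
\]
fails with probability at most $2n\exp(-c\tau^2d/3)\le2n^{-3}$. The same argument applies to
$R\times R_H$. The left sides of the two inequalities add up to
$D^{-1/2}(W-\overline W)D^{-1/2}$. Hence, with probability at least $1-4n^{-3}$,
\[
W\preceq\overline W+2\tau D .
\]

Suppose that this holds, and let $K$ be any positive semidefinite matrix with entries in $[0,1]$.
Then $\ip KD\le\tr D\le4dn$, and all $T_K(v,y)$ are nonnegative. Therefore
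\[
\sum_yT_K(\pi(y),y)=\tfrac12\ip KW\le\tfrac12\ip K{\overline W}+\tau\ip KD
\le\frac2n\sum_{v\in V}\sum_{y\in V_H}T_K(v,y)+4\tau dn .
\]
This is the Structural Property with $C=4\sqrt{12/c}$.
\end{proof}

\appendix
\section{Computational Details}\label{app}

\paragraph{Minimum cut in Step 2}
Put $c_v=40\,d\sqrt n\,w_v$, and give every edge of $F$ capacity $1$. If $c_v>0$, join $v$ to a
source by an edge of capacity $c_v$. Otherwise join $v$ to a sink by an edge of capacity $-c_v$.
The cut that puts $S$ on the side of the source has capacity
$|\partial S|-\sum_{v\in S}c_v+\sum_{v\in V}\max\{c_v,0\}$. This differs from~\eqref{eq:flow} by a
term that does not depend on $S$.

\paragraph{Solving the SDP}
The sets $\calX$ and $\calP$ are bounded, and each is defined by polynomially many linear and
semidefinite constraints. Within the symmetric matrices with unit diagonal, $\calX$ contains a ball
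of radius $n^{-O(1)}$ around $(1-\frac1n)\one\one^\top+\frac1nI$, for every $d\ge1$. The set
$\calP$ contains such a ball around $I/(2n)$. So the ellipsoid method~\cite{GLS} evaluates the
convex function $X\mapsto\max_{P\in\calP}\ip PX$ and the concave function
$P\mapsto\min_{X\in\calX}\ip PX$ to any desired precision. A second use of the method gives
feasible $X$ and $P$ that are optimal up to $1/2$, in deterministic polynomial time.

\paragraph{Precision}
We described square roots and spectral decompositions in exact arithmetic. It is enough to compute
them with a small inverse-polynomial error. No eigenvalue gap is needed, because the proof uses only
two facts about the decompositions. First, $e_1,\dots,e_r$ are orthonormal, with $r=O(k)$ and
$P\preceq\sum_ie_ie_i^\top+I/100$. Second, $Q$ is a projection of rank $k$, and
$\psi^\top\Sigma\psi=O(dn/k)$ for unit vectors $\psi$ in its kernel. The errors are absorbed by the
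$O(\cdot)$ terms and by the slack in three inequalities: $\cos30^\circ>\frac12$ in
Lemma~\ref{lem:enum}, $\frac1{50}<\frac1{32}$ in Lemma~\ref{lem:removal}, and
$\frac78-\frac14>\frac12$ in Claim~\ref{cl:lower}.

\end{document}
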